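\documentclass[11pt]{article}
\usepackage{a4wide,latexsym,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\inbox}[1]{\par\medskip\noindent
  \framebox[\textwidth]{\parbox{0.95\textwidth}{#1}}\par\medskip}
\newcommand{\llem}[2]{\inbox{\begin{lemma}\label{#1}\rm #2\end{lemma}}}
\newcommand{\lthm}[2]{\inbox{\begin{theorem}\label{#1}\rm #2\end{theorem}}}
\newcommand{\lcor}[2]{\inbox{\begin{corollary}\label{#1}\rm #2\end{corollary}}}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\pd}[1]{\langle #1\rangle}
\newcommand{\al}[1]{{\small\sf #1}}
\newcommand{\hs}{\hat\sigma}

\title{Cubic Regularization Steps with Non-Smooth Norms:\\
a Sharp Threshold for Existence and Tractability}
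\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditions imposed by Gratton and Toint on the step of a cubic
regularization method in a general norm are considered. They involve a
tolerance $\theta$, so far taken larger than one, and the known bounds on the
cost of enforcing them grow polynomially with the conditioning of the model and
with $1/(\theta-1)$. It is shown that the critical tolerance is $2/3$: in every
norm, a step exists for all models if and only if $\theta\ge 2/3$. The best
constant in the accompanying curvature condition is $1/3$. For $\theta>2/3$, an
algorithm (\al{RQRES}) is proposed which finds a step by solving one Euclidean
subproblem and $\calO((\theta-2/3)^{-2}\log 2n)$ convex programs in dimension
$n$, however indefinite or ill-conditioned the Hessian may be. For the $\ell_1$
and $\ell_\infty$ norms these programs are linear, and the step is computable in
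polynomial time for each fixed $\theta>2/3$. For the same two norms, finding a
step is proved to be CLS-hard when $\theta=2/3$, and deciding whether one exists
to be NP-hard for each fixed rational $\theta\in(0,2/3)$. Neither difficulty
occurs in the Euclidean norm.
\end{abstract}

\section{Introduction}

The subject of this paper is the cost of one iteration of an adaptive
regularization method for the nonconvex problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x).
\end{equation}
In their second-order form, these methods
\cite{Grie81,NestPoly06,CartGoulToin11,BirgEtAl17} obtain a step from the model
\begin{equation}\label{model}
m(s)=\phi(s)+\tfrac16\sigma\|s\|^3,
\qquad
\phi(s)=\pd{g,s}+\tfrac12\pd{Hs,s},
\end{equation}
where $g$ and $H$ are the gradient and Hessian of $f$ at the current iterate and
$\sigma>0$. Gratton and Toint \cite{GratToin21,GratToin23} showed that
$\|\cdot\|$ may be any norm, smooth or not. If $\|\cdot\|_*$ denotes its dual,
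they only ask the step to satisfy
\begin{equation}\label{descent}
m(s)\le 0
\end{equation}
and
\begin{equation}\label{grad}
\|g+Hs\|_*\le\tfrac12\theta\sigma\|s\|^2
\end{equation}
for some constant $\theta>1$. We call a solution of
\eqref{descent}--\eqref{grad} a \emph{$\theta$-step}. With such steps, their
\al{AR$1p$GN} algorithm (for $p=2$) reduces $\|\nabla f\|_*$ below $\epsilon$
in $\calO(\epsilon^{-3/2})$ evaluations, and no norm-equivalence constant enters
the bound.

A global minimizer of $m$ satisfies \eqref{grad} with equality for $\theta=1$,
but is hard to find in a general norm. The \al{RQMIN} algorithm of
\cite{GratToin21} and its variants therefore approach this equality by
successive linesearches. Their iteration bounds
\cite[Corollaries~5.7 and~5.8]{GratToin21} grow like $(\theta-1)^{-2}$, with a
constant involving powers of $\|H\|$, and are thus exponential in the number of
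digits of the data. However, \eqref{grad} is a scalar inequality, which is much
weaker than criticality for $m$, and a step need not be close to a minimizer.
This leads us to ask \emph{for which $\theta$ a step exists, and for which
$\theta$ it can be computed efficiently}. We show that both questions have the
same threshold, and that it is not $\theta=1$:
\begin{center}
\begin{tabular}{l|l|l}
 & every norm & the $\ell_1$ and $\ell_\infty$ norms\\ \hline
$\theta<2/3$ & a step may fail to exist & deciding existence is NP-hard\\
$\theta=2/3$ & a step always exists & finding one is CLS-hard\\
fixed $\theta>2/3$ & $\calO(\log 2n)$ convex programs find one & polynomial time
\end{tabular}
\end{center}
The count in the last row holds for all $g$, $H$ and $\sigma$, after one
Euclidean subproblem has been solved, and it covers every tolerance allowed in
\cite{GratToin21}. It is obtained by minimizing the residual $\|g+Hs\|_*$,
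which is convex even if $H$ is indefinite, over half of a small ball. Either
the solution is a step, or the dual solution is a good descent direction.

One might hope to deduce such a result from what is known about quadratic
programming. Ye's method \cite{Ye98} finds an approximate KKT point in time
polynomial in the inverse of the accuracy, but this accuracy is relative to the
range of the objective. On a ball of radius $\Delta$, that range can be of order
$\|H\|\Delta^2$, which may be exponentially larger than the quantity
$\sigma\Delta^3$ of interest here. A logarithmic dependence on the accuracy is
unlikely, because Fearnley, Goldberg, Hollender and Savani \cite{FearEtAl24}
proved that computing a KKT point on a box is CLS-complete. Polynomial-time steps
for Euclidean cubic models on polyhedra have recently been obtained when the
Hessian has at most one negative eigenvalue \cite{Land26}. We place no
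restriction on the Hessian.

Section~\ref{exist-s} determines when a step exists. The new algorithm is
described in Section~\ref{algo-s} and its complexity is bounded in
Section~\ref{compl-s}. Section~\ref{hard-s} contains the two hardness results,
and some remaining questions are listed in Section~\ref{disc-s}.

\section{Existence of the step in general norms}\label{exist-s}

Throughout, $H$ is symmetric and $\|H\|=\max_{\|s\|=1}|\pd{Hs,s}|$. Algorithms
seeking second-order points also need a step which is long when negative
curvature is present. We therefore suppose that a vector $u$ with $\|u\|=1$ is
given, and consider the additional condition
\begin{equation}\label{curv}
\lambda+\omega\sigma\|s\|\ge0,
\qquad\mbox{where } \lambda=\pd{Hu,u}.
\end{equation}
In \cite{GratToin23}, curvature is measured on the unit sphere of $\|\cdot\|$,
while in \cite{GratToin21} $u$ is an eigenvector for $\lambda_{\min}[H]$. The
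constant used in \cite[(4.10)]{GratToin21} is larger than one, and is a multiple
of a quantity lying between $1$ and $1+2/\sqrt3$. If
$\|\cdot\|\le\|\cdot\|_2$ and $u$ is that eigenvector, then \eqref{curv} with
$\omega\le1$ implies \cite[(4.10)]{GratToin21}. We return to other scalings
after Theorem~\ref{exist}.

If $g=0$ and $\lambda\ge0$, then $s=0$ satisfies all our conditions. We
therefore make the following assumption.

\medskip\noindent
\fbox{\bf AS.1} Either $g\neq0$ or $\lambda<0$.

\medskip\noindent
We shall repeatedly use the identity
\begin{equation}\label{trapez}
\phi(s+d)-\phi(s)=\tfrac12\pd{g+Hs,d}+\tfrac12\pd{g+H(s+d),d},
\end{equation}
together with a simple consequence of the symmetry of the unit ball.

\llem{shrink}{For all $z\in\R^n$ and $t\in[0,1]$, we have
$\min[\phi(tz),\phi(-tz)]\le t^2\phi(z)$.}

\begin{proof}
The minimum equals $-t|\pd{g,z}|+\frac12t^2\pd{Hz,z}$, and
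$-t|\pd{g,z}|\le t^2\pd{g,z}$.
\end{proof}

\noindent
Given $\varsigma>0$, we say that a pair $(w,\Delta)\in\R^n\times\R$ is
\emph{$\varsigma$-admissible} if
\begin{equation}\label{adm}
\|w\|\le\Delta \quad\mbox{and}\quad \phi(w)\le-\tfrac16\varsigma\Delta^3.
\end{equation}
Every such pair satisfies
\begin{equation}\label{Rbound}
\tfrac16\varsigma\Delta^2\le\|g\|_*+\tfrac12\|H\|\Delta .
\end{equation}
The admissible pairs thus form a compact set containing $(0,0)$, and we denote
the largest admissible radius $\Delta$ by $R(\varsigma)$. If $\lambda<0$, then
\begin{equation}\label{curvpair}
(\pm\Delta u,\Delta)\quad\mbox{with}\quad \Delta=-3\lambda/\varsigma
\end{equation}
is admissible for one choice of sign. If $g\ne0$, any short enough step along a
descent direction gives an admissible pair. Hence $R(\varsigma)>0$ under AS.1.
Maximizing the admissible radius, instead of minimizing the model, gives the
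best possible constants.

\lthm{exist}{Let $\|\cdot\|$ be any norm on $\R^n$, $n\ge1$.
\begin{enumerate}
\item Suppose that AS.1 holds. Every global minimizer of $\phi$ on the ball of
radius $R(\sigma)$ satisfies \eqref{descent}, \eqref{grad} and \eqref{curv} with
$\theta=2/3$ and $\omega=1/3$.
\item If $0<\theta<2/3$, there are data with $g\ne0$ for which \eqref{descent}
and \eqref{grad} are incompatible. If $\omega<1/3$, the same is true of
\eqref{descent} and \eqref{curv}.
\end{enumerate}}

\begin{proof}
Let $R=R(\sigma)$ and let $s$ minimize $\phi$ on the ball of radius $R$. Then
$(s,R)$ is admissible, and $\phi(s)=-\frac16\sigma R^3$, since otherwise $R$
could be increased. This gives \eqref{descent}. If $\|s\|<R$, then $g+Hs=0$ and
$H$ is positive semidefinite, so that \eqref{grad} and \eqref{curv} hold.

Suppose that $\|s\|=R$. First-order optimality on the ball gives
$\pd{g+Hs,s}=-R\|g+Hs\|_*$, and $\phi(s)\le\phi(-s)$ gives $\pd{g,s}\le0$. By
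\eqref{trapez}, applied between $0$ and $s$,
\[
R\|g+Hs\|_*=\pd{g,s}-2\phi(s)\le\tfrac13\sigma R^3,
\]
which is \eqref{grad} for $\theta=2/3$. Moreover, \eqref{curvpair} shows that
$R\ge-3\lambda/\sigma$, which is \eqref{curv} for $\omega=1/3$.

For the second part, choose $e$ and $u$ with $\|e\|_*=\|u\|=\pd{e,u}=1$, and let
\begin{equation}\label{example}
\sigma=6,\qquad \phi(s)=-2\gamma t-t^2,\qquad t=\pd{e,s},\qquad\gamma>0 .
\end{equation}
Write $r=\|s\|$ and $\kappa=3\theta<2$. If $s$ is a $\theta$-step, then
\[
\kappa^2r^4\ge\|g+Hs\|_*^2=4(\gamma+t)^2=4\gamma^2-4\phi(s)>4r^3,
\]
and so $r>1$. On the other hand, \eqref{trapez} gives
$2r^3\le-2\phi(s)\le2\gamma r+\kappa r^3$, that is $(2-\kappa)r^2\le2\gamma$.
This is impossible if $2\gamma\le2-\kappa$. Finally, \eqref{descent} alone
implies that $r^2\le2\gamma+r$, and hence that $r\le1+2\gamma$. Since
$\lambda=-2$, condition \eqref{curv} reads $3\omega r\ge1$, which fails for
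$\omega<1/3$ and $\gamma$ small.
\end{proof}

\noindent
For the Euclidean norm, the existence of such a step is implicit in the work of
Nesterov and Polyak \cite{NestPoly06}: it suffices to minimize the model with
$\sigma$ replaced by $2\sigma/3$. Trust-region steps have also been combined
with a cubic decrease test before, for instance in \cite{CurtRobiSama17}.
Three comments on the general case may be useful.

First, model minimizers do not give the curvature constant $1/3$ in a general
norm, even after this change of $\sigma$. Indeed the constant $1+2/\sqrt3$ of
\cite[Theorem~4.2]{GratToin21} is optimal for them. To see this, take the
$\ell_1$ norm on $\R^2$, $\sigma=6$ and $\phi(s)=N(s_1-1)^2-N-cs_2^2$ with
$0<c<3+2\sqrt3$. Since $(1+|y|)^3-cy^2>1$ for $y\neq0$, the global minimizers
$s_*$ of $m$ tend to $(1,0)$ as $N\to\infty$. Thus
$-\lambda_{\min}[H]/(\sigma\|s_*\|)$ tends to $c/3$.

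Second, the normalization $\|u\|=1$ cannot be replaced by $\|u\|_2=1$. With the
$\ell_1$ norm and $e=(1,\ldots,1)^T$, example \eqref{example} has
$\lambda_{\min}[H]=-2n$, while \eqref{descent} forces $\|s\|\le1+2\gamma$. The
eigenvalue in \cite[Theorem~4.2]{GratToin21} must therefore be rescaled as in
\eqref{curv} when $\|\cdot\|$ exceeds $\|\cdot\|_2$.

Third, tolerances below one are not available for Taylor expansions of degree
three. In the Euclidean plane, let $h(s)=\|s\|_2^2-s_1$ and consider the cubic
polynomial $T(s)=h(s)^2-\|s\|_2^4-\epsilon s_2$. For $\sigma=24$, the conditions
of \cite{GratToin21} are $h(s)^2\le\epsilon s_2$ and
$\|\nabla T(s)\|_2\le4\theta\|s\|_2^3$. Suppose that $\theta<1$ and that they
have solutions for a sequence $\epsilon\downarrow0$. These solutions are nonzero
and bounded, and have $s_2\ge0$. At any limit point, $h=0$ and
$\|\nabla T\|_2$ tends to $4\|s\|_2^3$, so they tend to zero. The inner product
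of $\nabla T(s)$ with $(2s_2,1-2s_1)$, which is orthogonal to $\nabla h(s)$, now
gives
\[
\epsilon(1-2s_1)+4\|s\|_2^2s_2\le(4\theta+o(1))\|s\|_2^3 .
\]
Hence $\epsilon=\calO(\|s\|_2^3)$, so that $h(s)$ and $s_1$ are
$\calO(\|s\|_2^2)$. Then $s_2/\|s\|_2\to1$, which contradicts the last display.

\section{An algorithm based on residual minimization}\label{algo-s}

The step of Theorem~\ref{exist} solves a global optimization problem. We now
show that a local search on the admissible radius is enough when $\theta>2/3$.
Its moves are obtained from the following pair of convex programs. Given a point
$s$, the gradient $g_s=g+Hs$ and a radius $\rho>0$, consider
\begin{equation}\label{primal}
\min\big\{\,\|g_s+Hd\|_* \;\big|\; \|d\|\le\rho,\ \pd{g_s,d}\le0\,\big\}
\end{equation}
and
\begin{equation}\label{dual}
\max\big\{\,\pd{g_s,y}-\rho\|Hy+\mu g_s\|_* \;\big|\; \|y\|\le1,\ \mu\ge0\,\big\}.
\end{equation}
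Both are linear programs when the norm is polyhedral.

\llem{alternative}{Problems \eqref{primal} and \eqref{dual} have the same
optimal value. If $d$ is feasible for \eqref{primal} with objective value
$\chi^+$, then
\begin{equation}\label{primal-est}
\phi(s+d)\le\phi(s)+\tfrac12\rho\chi^+ .
\end{equation}
If $(y,\mu)$ is feasible for \eqref{dual} with objective value $\chi^-\ge0$, then
\begin{equation}\label{dual-est}
\phi(s-2\rho y)\le\phi(s)-2\rho\chi^- .
\end{equation}}

\begin{proof}
Both optimal values are zero if $g_s=0$. Otherwise, write
$\|g_s+Hd\|_*=\max_{\|y\|\le1}\pd{g_s+Hd,y}$. The minimum over $d$ and the
maximum over $y$ may be exchanged, because both sets are convex and compact.
The constraint $\pd{g_s,d}\le0$ is strictly feasible in the ball, so Lagrangian
duality gives, for each $y$,
\[
\min_{\|d\|\le\rho,\ \pd{g_s,d}\le0}\pd{Hy,d}
=\max_{\mu\ge0}\ \min_{\|d\|\le\rho}\pd{Hy+\mu g_s,d}
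=\max_{\mu\ge0}\big(-\rho\|Hy+\mu g_s\|_*\big).
\]
This proves the first claim. Inequality \eqref{primal-est} follows from
\eqref{trapez}, whose first term is nonpositive and whose second is at most
$\frac12\rho\chi^+$. Finally, $\pd{g_s,y}\ge\chi^-\ge0$, and therefore
\[
\pd{Hy,y}\le\pd{Hy+\mu g_s,y}\le\|Hy+\mu g_s\|_* .
\]
Hence
$\phi(s-2\rho y)-\phi(s)=-2\rho\big(\pd{g_s,y}-\rho\pd{Hy,y}\big)\le-2\rho\chi^-$.
\end{proof}

\noindent
Neither estimate involves $\|H\|$. That a convex set of gradients bounded away
from zero yields a common descent direction is the idea behind Goldstein's
method \cite{Gold77} and the mean value inequalities of Clarke and Ledyaev
\cite{ClarLedy94}. For a quadratic, the gradients over a ball already form a
convex set. Euclidean residual minimization for indefinite Hessians is studied
in \cite{LiuRoos22}. The additional ingredient here is the constraint
$\pd{g_s,d}\le0$. It prevents $s+d$ from being a saddle point far above $s$,
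while its multiplier has the right sign to leave \eqref{dual-est} intact.

For $\theta\in(2/3,1]$, we now set
\begin{equation}\label{tau}
\tau=\frac{3\theta-2}{20}\in\Big(0,\frac1{20}\Big]
\quad\mbox{and}\quad
\hs=\frac{(1+\tau)^2}{1-2\tau}\,\sigma .
\end{equation}
Larger tolerances need no separate treatment, since a $1$-step is a
$\theta$-step for all $\theta\ge1$.

\inbox{\medskip
{\bf Algorithm 3.1: Step for a Regularized Quadratic by Residual Minimization
({\sf RQRES})}
\begin{description}
\item[Step 0: Initialization.] The data $g$, $H$, $\sigma$, $u$ and
$\theta\in(2/3,1]$ are given. If $H$ is positive definite and the Newton step
$s^N=-H^{-1}g$ satisfies \eqref{descent}, return $s^N$. Otherwise choose a
$\hs$-admissible pair $(w_0,\Delta_0)$ with $\Delta_0>0$ and
$\Delta_0\ge-3\lambda/\hs$, and set $k=0$.
\item[Step 1: Move to the boundary.] Find $s_k$ such that $\|s_k\|=\Delta_k$ and
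$\phi(s_k)\le\phi(w_k)$.
\item[Step 2: Residual minimization.] For $s=s_k$ and $\rho=\tau\Delta_k$,
compute feasible points $d_k$ of \eqref{primal} and $(y_k,\mu_k)$ of
\eqref{dual} whose objective values satisfy
\begin{equation}\label{gap}
\chi_k^+-\chi_k^-\le\tfrac1{12}\tau\hs\Delta_k^2 .
\end{equation}
\item[Step 3: Termination test.] Return $s_k+d_k$ if
\begin{equation}\label{test}
\chi_k^+\le\tfrac13(1+2\tau)\hs\Delta_k^2 .
\end{equation}
\item[Step 4: Radius increase.] Set
\begin{equation}\label{update}
\Delta_{k+1}=(1+\tau^2)\Delta_k,
\qquad
w_{k+1}=\pm\frac{1+\tau^2}{1+2\tau}\,(s_k-2\tau\Delta_ky_k),
\end{equation}
with the sign giving the smaller value of $\phi$. Replace $k$ by $k+1$ and
return to Step~1.
\end{description}}

\noindent
The acceptance of the Newton step in Step~0 is taken from \cite{GratToin21}.
Note that \eqref{gap} only asks for a duality gap of about $\tau/4$ times the
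right-hand side of \eqref{test}. We first verify that the iteration is well
defined.

\llem{invariant}{Suppose that iteration $k$ is reached and that $(w_k,\Delta_k)$
is $\hs$-admissible. Then $s_k$ can be found by intersecting a half-line with
the sphere of radius $\Delta_k$. If \eqref{test} fails, then
\begin{equation}\label{slack}
\|w_{k+1}\|\le\Delta_{k+1}
\quad\mbox{and}\quad
\phi(w_{k+1})\le-\tfrac16(1+\tau^2)\hs\Delta_{k+1}^3,
\end{equation}
so that $(w_{k+1},\Delta_{k+1})$ is $\hs$-admissible.}

\begin{proof}
If $H$ is not positive definite, take $v\ne0$ with $\pd{Hv,v}\le0$, and choose
its sign so that $\pd{g+Hw_k,v}\le0$. Then $\phi$ does not increase along the
half-line from $w_k$ in the direction $v$, which meets the sphere. If $H$ is
positive definite, then $\|s^N\|>\Delta_k$. Otherwise we would have
$\phi(s^N)\le\phi(w_k)\le-\frac16\sigma\|s^N\|^3$, and $s^N$ would have been
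returned in Step~0. The segment from $w_k$ to $s^N$ therefore meets the sphere,
and $\phi\le\phi(w_k)$ on this segment by convexity.

Suppose now that \eqref{test} fails. Then \eqref{gap} gives
$\chi_k^->\frac13(1+\frac74\tau)\hs\Delta_k^2$. The point
$z=s_k-2\tau\Delta_ky_k$ satisfies $\|z\|\le(1+2\tau)\Delta_k$, which gives the
first part of \eqref{slack}. By \eqref{dual-est},
\[
\phi(z)\le-\tfrac16\hs\Delta_k^3\,(1+4\tau+7\tau^2)
=-\tfrac16\hs\Delta_k^3\big[(1+2\tau)^2+3\tau^2\big].
\]
Lemma~\ref{shrink} with $t=(1+\tau^2)/(1+2\tau)$ then yields
\[
\phi(w_{k+1})\le-\tfrac16\hs\Delta_k^3(1+\tau^2)^2
\Big[1+\frac{3\tau^2}{(1+2\tau)^2}\Big]
\le-\tfrac16\hs\Delta_k^3(1+\tau^2)^4,
\]
because $3/(1+2\tau)^2\ge2+\tau^2$ for $\tau\le1/20$.
\end{proof}

\noindent
We next check that the returned vector has the required properties.

\llem{output}{Any vector $s$ returned by the \al{RQRES} algorithm is a
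$\theta$-step and satisfies \eqref{curv} with $\omega=\theta/2$.}

\begin{proof}
This is clear for $s^N$. Let $s=s_k+d_k$, so that
$(1-\tau)\Delta_k\le\|s\|\le(1+\tau)\Delta_k$. We use \eqref{primal-est},
\eqref{test}, the identity $1-\tau(1+2\tau)=(1+\tau)(1-2\tau)$ and \eqref{tau}
to obtain
\[
\phi(s)\le-\tfrac16\hs\Delta_k^3\big[1-\tau(1+2\tau)\big]
=-\tfrac16\sigma(1+\tau)^3\Delta_k^3\le-\tfrac16\sigma\|s\|^3,
\]
which is \eqref{descent}. Consider now the function
\[
c(\tau)=\frac{(1+2\tau)(1+\tau)^2}{(1-2\tau)(1-\tau)^2}.
\]
It is convex on $[0,1/20]$, since its Taylor coefficients are nonnegative. As
$c(0)=1$ and $c(1/20)=4851/3249<3/2$, we have
$c(\tau)\le1+10\tau=\frac32\theta$. Hence \eqref{test} gives
\[
\|g+Hs\|_*=\chi_k^+\le\tfrac13c(\tau)\sigma\|s\|^2\le\tfrac12\theta\sigma\|s\|^2 .
\]
Finally,
$-\lambda\le\frac13\hs\Delta_0\le\frac13\hs\|s\|/(1-\tau)
\le\frac13c(\tau)\sigma\|s\|\le\frac12\theta\sigma\|s\|$.
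\end{proof}

\section{Complexity of the {\sf RQRES} algorithm}\label{compl-s}

The radii $\Delta_k$ grow geometrically and cannot exceed $R(\hs)$, so a crude
starting pair is sufficient. We measure its quality by two quantities. The
first is the conditioning of the model,
\[
K=\max\Big[1,\frac{\|H\|}{\sqrt{\sigma\|g\|_*}}\Big],
\]
with $K=\infty$ if $g=0$. The second is a constant $D$ such that
\begin{equation}\label{distortion}
\|s\|\le|s|\le D\|s\|\quad\mbox{for all } s\in\R^n,
\end{equation}
where $|\cdot|$ is a given norm induced by an inner product. By John's theorem
\cite{John48}, every norm admits such a choice with $D^2\le n$. For the
$\ell_q$ norms, $1\le q\le\infty$, a multiple of $\|\cdot\|_2$ achieves this.

Observe that any $w$ with $\phi(w)+\frac16\hs\|w\|^3\le0$ forms a
$\hs$-admissible pair with the radius
\[
\Delta(w)=\big(-6\phi(w)/\hs\big)^{1/3}.
\]

\llem{start}{Suppose that AS.1 holds and let $R=R(\hs)$.
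\begin{enumerate}
\item If $w^E$ is a global minimizer of $\phi(s)+\frac16\hs|s|^3$, then
$(w^E,\Delta(w^E))$ is $\hs$-admissible and $R\le2D^2\Delta(w^E)$.
\item Suppose that $g\neq0$, and let $\ell=\sqrt{\|g\|_*/\hs}$ and
$w^C=-(\ell/K)v$, where $\|v\|=1$ and $\pd{g,v}=\|g\|_*$. Then
$(w^C,\Delta(w^C))$ is $\hs$-admissible and $R\le4K^{4/3}\Delta(w^C)$.
\end{enumerate}}

\begin{proof}
The first pair is admissible because $\|w^E\|\le|w^E|$ and the minimum value is
nonpositive. Let $(w,R)$ be $\hs$-admissible and set $t=2/(3D^3)$. Comparing
$w^E$ with $\pm tw$, and using Lemma~\ref{shrink} and \eqref{distortion}, we get
\[
\phi(w^E)\le\phi(w^E)+\tfrac16\hs|w^E|^3
\le-\tfrac16\hs R^3(t^2-t^3D^3)=-\tfrac16\hs R^3\,\frac{4}{27D^6}.
\]
The first claim follows because $4/27>1/8$.

Since $\sigma\le\hs$, we have $\|H\|\le K\hs\ell$. Together with
$\|g\|_*=\hs\ell^2$, this gives
\[
\phi(w^C)\le-\frac{\hs\ell^3}{K}+\frac{\hs\ell^3}{2K}=-\frac{\hs\ell^3}{2K}.
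\]
Thus $\Delta(w^C)\ge(3/K)^{1/3}\ell\ge\|w^C\|$. From \eqref{Rbound},
$R^2\le6\ell^2+3K\ell R$, and so $R\le(3+\sqrt6)K\ell$. It remains to note that
$3+\sqrt6<4\cdot3^{1/3}$.
\end{proof}

\noindent
Computing $w^E$ is the classical Euclidean subproblem, which reduces to an
eigendecomposition and a scalar equation \cite{NestPoly06,CartGoulToin11}. We
can now state our main complexity result.

\lthm{complexity}{Let $\|\cdot\|$ be any norm and $\theta\in(2/3,1]$, and
suppose that AS.1 holds. Let $(w_0,\Delta_0)$ be the pair of largest radius
among those of Lemma~\ref{start} and, if $\lambda<0$, the pair \eqref{curvpair}
with $\varsigma=\hs$. Then the \al{RQRES} algorithm returns a $\theta$-step
satisfying \eqref{curv} with $\omega=\theta/2$ after at most
\begin{equation}\label{bound}
1+\frac{401}{(3\theta-2)^2}\,\log\min\big[2D^2,\,4K^{4/3}\big]
\end{equation}
iterations. In particular, if $D^2\le n$, a $1$-step is found in at most
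$1+401\log(2n)$ iterations for all $g$, $H$ and $\sigma$.}

\begin{proof}
If iteration $k$ is reached, Lemma~\ref{invariant} gives
$(1+\tau^2)^k\Delta_0\le R(\hs)$. Moreover,
\[
\frac{1}{\log(1+\tau^2)}\le1+\frac1{\tau^2}\le\frac{401}{(3\theta-2)^2}.
\]
The conclusion follows from Lemmas~\ref{start} and~\ref{output}.
\end{proof}

\noindent
As $\theta$ decreases to $2/3$, both optimal constants of Theorem~\ref{exist}
are approached. If $w^E$ is omitted, the bound involving $K$ still holds, and it
does not depend on the dimension.

Suppose that $f$ is bounded below and has a Lipschitz continuous Hessian. By
\cite[Theorem~3.5]{GratToin21}, the \al{AR$1p$GN} algorithm with $p=2$ needs
$\calO(\epsilon^{-3/2})$ steps to reach $\|\nabla f(x)\|_*\le\epsilon$. With
\al{RQRES} and $D^2\le n$, it therefore solves $\calO(\epsilon^{-3/2})$ Euclidean
subproblems and $\calO(\epsilon^{-3/2}\log 2n)$ convex programs in total. No
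bound on $\nabla^2f$ is needed.

The \al{RQMIN} algorithm also enforces the two-sided condition
\begin{equation}\label{twosided}
\big|\,\|g+Hs\|_*-\tfrac12\sigma\|s\|^2\big|\le\epsilon_1,
\end{equation}
at a cost of $\calO(\epsilon_1^{-2})$ iterations
\cite[Theorem~5.6]{GratToin21}. This now only requires solving a scalar
equation.

\lcor{two}{Suppose that AS.1 holds and that $s$ is returned by \al{RQRES} for
$\theta=1$. Let $t_0$ minimize $m(ts)$ for $t\in[\frac12,1]$. Then, for every
$t\in[t_0,1]$, the vector $ts$ satisfies \eqref{descent}, and \eqref{curv} with
$\omega=1$. For some such $t$, it satisfies \eqref{twosided} with
$\epsilon_1=0$. For $\epsilon_1>0$, a suitable $t$ is found in at most
$\lceil\log_2(1+(\|Hs\|_*+\sigma\|s\|^2)/\epsilon_1)\rceil$ bisection steps.}

\begin{proof}
By AS.1, $s\ne0$. Let $\varphi(t)=m(ts)$ and
$h(t)=\|g+tHs\|_*-\frac12\sigma t^2\|s\|^2$, so that
$\varphi'(t)\ge-\|s\|h(t)$. For $t\ge0$, the derivative $\varphi'$ is a convex
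quadratic, and $\varphi'(\frac12)=\varphi(1)-\sigma\|s\|^3/24<0$. Hence
$\varphi'(t_0)\le0$ and $\varphi$ is nondecreasing on $[t_0,1]$. This gives
\eqref{descent} on that interval, as well as $h(t_0)\ge0\ge h(1)$. Condition
\eqref{curv} follows from $t\ge\frac12$ and Lemma~\ref{output}. Finally, $h$ is
Lipschitz continuous on $[0,1]$ with constant $\|Hs\|_*+\sigma\|s\|^2$.
\end{proof}

\noindent
We close this section by counting bit operations. Recall that PLS
\cite{JohnPapaYann88} is the class of search problems solvable by a local search
in which each move takes polynomial time.

\lcor{turing}{Let the norm be $\ell_1$ or $\ell_\infty$, and let $g\ne0$, $H$,
$\sigma$ and $\theta\in(2/3,1]$ be rational, with total encoding length $L$. A
rational $\theta$-step can be computed in time polynomial in $L$ and
$1/(3\theta-2)$. When $\theta$ is part of the input, in binary, the problem of
finding a $\theta$-step belongs to PLS.}

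\begin{proof}
We drop the requirement $\Delta_0\ge-3\lambda/\hs$, which was only used for
\eqref{curv}. Choose an integer $a$, polynomially bounded in $L$, such that
$2^{-a}\le\ell/K$ and $R(\hs)\le2^a$. Set $\Delta_0=2^{-a}$ and
$w_0=-\Delta_0v$, where $v$ is a vertex of the unit ball with
$\pd{g,v}=\|g\|_*$. This pair is admissible, because
$\phi(w_0)\le-\frac12\|g\|_*\Delta_0\le-\frac12\hs\Delta_0^3$.

Symmetric Gaussian elimination provides either $s^N$ or a nonzero rational
direction of nonpositive curvature. Step~1 then solves a piecewise linear
equation in one variable, and Step~2 solves two linear programs. Each iteration
therefore takes time polynomial in $L$ and in the length of $(w_k,\Delta_k)$.

To control this length, we round after Step~4 to multiples of $2^{-b}$, with
$b\ge a$: the entries of $w_{k+1}$ towards zero, and $\Delta_{k+1}$ upwards. The
first inequality in \eqref{adm} is preserved. By \eqref{slack}, the second holds
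before rounding with a margin of at least $\frac16\tau^2\hs2^{-3a}$, while
rounding changes its two sides by at most $2^{{\rm poly}(L)-b}$. It is thus
preserved for some $b$ polynomially bounded in $L$.

We have obtained a polynomial-time map on the admissible pairs which lie on the
grid and have $\Delta\ge\Delta_0$. It returns either a $\theta$-step, or another
such pair whose radius is at least $1+\tau^2$ times larger. Both claims follow.
\end{proof}

\section{Intractability at and below the threshold}\label{hard-s}

In this section the norm is either $\ell_1$, and we set $e=(1,\ldots,1)^T$, or
$\ell_\infty$, and we set $e=(1,0,\ldots,0)^T$. In both cases $\|e\|_*=1$, and
\[
\Phi=\{z\in\R^n \mid \|z\|\le1,\ \pd{e,z}=1\}
\]
is a facet of the unit ball: a simplex in the first case and a cube in the
second. The ball is the convex hull of $\Phi\cup-\Phi$, and therefore
\begin{equation}\label{dualnorm}
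\|w\|_*=\max_{v\in\Phi}|\pd{w,v}| .
\end{equation}
Moreover, with each $x$ of norm one we can associate a point
\begin{equation}\label{project}
z\in\Phi\quad\mbox{such that}\quad\|z-x\|=1-\pd{e,x},
\end{equation}
by taking absolute values ($\ell_1$) or by setting the first entry to one
($\ell_\infty$). Since $\pd{e,z}=1$ on $\Phi$, every quadratic polynomial on
$\Phi$ is a positive multiple of $\pd{Qz,z}$ for a symmetric $Q$ with
$\sum_{i,j}|Q_{ij}|\le1$. We always use this normalization, which implies that
$\|Qs\|_*\le\|s\|$. We also fix $\sigma=6$ and write $r=\|s\|$ and $t=\pd{e,s}$.

We begin with the threshold itself. The class CLS, which equals
${\rm PPAD}\cap{\rm PLS}$ \cite{FearEtAl22}, is not believed to be solvable in
polynomial time. We use the fact that computing an exact KKT point of a rational
quadratic polynomial is CLS-complete, both on a box \cite{FearEtAl24} and on the
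standard simplex \cite{GhosHoll24}. The KKT points of $\pd{Qz,z}$ on $\Phi$ are
the zeros of
\[
\Gamma(z)=\max_{v\in\Phi}\pd{Qz,z-v}.
\]
Our reduction perturbs example \eqref{example}. The linear term must be large
enough to exclude short steps, and small enough not to relax the conditions on
the long ones.

\llem{kkt}{Let $0<\beta\le1/64$, $\epsilon=\beta^3$, $\gamma=\beta^4$ and
\begin{equation}\label{clsmodel}
\phi(s)=-2\gamma t-t^2+\epsilon\pd{Qs,s}.
\end{equation}
Let $s$ be a $\theta$-step with $\theta\le\frac23(1+\gamma)$. Then $s\ne0$,
$\gamma+t\ne0$, and the point $z$ associated by \eqref{project} with
$x={\rm sign}(\gamma+t)\,s/r$ satisfies $\Gamma(z)\le18\beta$.}

\begin{proof}
Let $w=-\frac12\nabla\phi(s)=(\gamma+t)e-\epsilon Qs$. Conditions
\eqref{descent} and \eqref{grad} give
\begin{equation}\label{clsconds}
r^3\le2\gamma t+t^2-\epsilon\pd{Qs,s}
\quad\mbox{and}\quad
\|w\|_*\le(1+\gamma)r^2 .
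\end{equation}
The first inequality implies that $r\le2$, and the second that
$|\gamma+t|\le2r^2+\epsilon r$. Hence
\begin{equation}\label{short}
r^3+\gamma^2\le(\gamma+t)^2+\epsilon r^2\le8r^4+2\epsilon r^2 .
\end{equation}
If $r\le1/16$, then $\frac12r^3+\gamma^2\le2\epsilon r^2$. This gives
$r\le4\epsilon$ and $\gamma^2\le32\epsilon^3$, which contradicts
$\beta\le1/64$. Thus $r>1/16$. By \eqref{short}, the number
$\alpha=|\gamma+t|/r$ then satisfies $\alpha^2\ge r-\epsilon$, and so
$\alpha\ge1/6\ge3\epsilon$.

The first part of \eqref{clsconds} also gives $\pd{w,s}\ge r^3-\gamma r$. Since
${\rm sign}(\gamma+t)\,w/r=\alpha e-\epsilon Qx$, we obtain, for all $v\in\Phi$,
\[
\pd{\alpha e-\epsilon Qx,v-x}\le\frac{\|w\|_*}{r}-\frac{\pd{w,s}}{r^2}
\le\gamma\Big(r+\frac1r\Big)\le18\gamma .
\]
With $\nu=1-\pd{e,x}=\|z-x\|$, this reads
$\alpha\nu+\epsilon\pd{Qx,x-v}\le18\gamma$. Because
$\pd{Qz,z-v}\le\pd{Qx,x-v}+3\nu$ and $\alpha\ge3\epsilon$, we conclude that
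$\epsilon\pd{Qz,z-v}\le18\gamma$.
\end{proof}

\lthm{cls}{For the $\ell_1$ and $\ell_\infty$ norms, finding a $\theta$-step for
rational data is CLS-hard when $\theta=2/3$, and also when $\theta>2/3$ is part
of the input, in binary.}

\begin{proof}
Given $Q$, we use the model \eqref{clsmodel} with $\theta=2/3$ or
$\theta=\frac23(1+\gamma)$. By Lemma~\ref{kkt}, a step yields $z\in\Phi$ with
$\Gamma(z)\le18\beta$. A standard rounding argument converts it into an exact
KKT point. Write $\Phi=\{z\mid Bz\le b\}$. By linear programming duality, we can
compute $y\ge0$ such that $Qz+B^Ty=0$ and $\pd{y,b-Bz}=\Gamma(z)$. For each $i$,
select the smaller of $y_i$ and $(b-Bz)_i$, which is at most $\sqrt{18\beta}$.

Now regard $z$ and $y$ as variables, and minimize the largest selected quantity
subject to $Bz\le b$, $y\ge0$ and $Qz+B^Ty=0$. This is a linear program whose
coefficients do not involve $\beta$. Its optimal value is therefore either zero
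or at least $2^{-P}$, where $P$ is a polynomial in the encoding length of $Q$
which does not depend on the selection. If we choose $\beta$ such that
$\sqrt{18\beta}<2^{-P}$, the value is zero and the solution is a KKT point.
\end{proof}

\noindent
This difficulty is not caused by irrational solutions. If $z$ is a rational KKT
point and $c=1-\epsilon\pd{Qz,z}$, then $rz$ is a $2/3$-step for
\eqref{clsmodel} whenever $r>0$ and $\gamma\le r^2-cr\le2\gamma$. The theorem
shows that the polynomial dependence on $1/(3\theta-2)$ in
Corollary~\ref{turing} cannot be made polylogarithmic, unless all problems in
CLS are solvable in polynomial time.

We now fix $\theta\in(0,2/3)$, and set
\[
\kappa=3\theta\in(0,2)\quad\mbox{and}\quad A(t)=(2-\kappa)t+(\kappa-1)t^2,
\]
so that $A(1)=1$ and $A'(1)=\kappa$. We shall see that the $\theta$-steps for
$\phi(s)=-A(t)$ are exactly the points of $\Phi$. The next lemma determines
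whether any of them survives a small perturbation.

\llem{perturb}{There are constants $C,\epsilon_0>0$, depending only on $\theta$,
with the following property. Let $\psi$ be a quadratic polynomial with
$\psi(0)=0$, $\|\nabla\psi(0)\|_*\le1$ and $\|\nabla^2\psi\,s\|_*\le\|s\|$ for
all $s$. Let $\phi(s)=-A(t)+\epsilon\psi(s)$ with $0<\epsilon\le\epsilon_0$, and
define
\[
\pi(s)=\max_{v\in\Phi}\pd{-\nabla\psi(s),v},
\qquad
\Psi(s)=2\psi(s)+(3-\kappa)\pi(s).
\]
Then a $\theta$-step exists if $\min_\Phi\Psi\le-C\epsilon$, and none exists if
$\min_\Phi\Psi>C\epsilon$.}

\begin{proof}
All constants implied by $\calO(\cdot)$ below depend only on $\theta$. Any
$\theta$-step satisfies the scalar system
\begin{equation}\label{scalar}
|t|\le r,\qquad r^3\le A(t)+\epsilon(r+r^2),\qquad
|A'(t)|\le\kappa r^2+\epsilon(1+r),
\end{equation}
whose solutions have $r\le3$ when $\epsilon\le1$. We claim that its only
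solution for $\epsilon=0$ is $t=r=1$. Indeed,
\[
2r^3\le2A(t)=(2-\kappa)t+tA'(t)\le(2-\kappa)t+\kappa r^3
\]
gives $r^3\le t\le r$, and hence $r\le1$. If $\kappa\le1$, then
$\kappa r^2\ge A'(t)\ge A'(1)=\kappa$, so that $r=1$. If $\kappa>1$, then
\[
\kappa^2r^4\ge A'(t)^2=(2-\kappa)^2+4(\kappa-1)A(t)\ge(2-\kappa)^2+4(\kappa-1)r^3,
\]
which excludes $r<1$ because $\kappa^2=(2-\kappa)^2+4(\kappa-1)$. In both cases
$r=1$, and then $t=1$. By compactness, the solutions of \eqref{scalar} tend to
$(1,1)$ as $\epsilon\to0$. Note that this system involves neither $n$ nor
$\psi$.

Write $t=1+a$ and $r=t+b$, with $b\ge0$. When $|a|$, $b$ and $\epsilon$ are
small, \eqref{dualnorm} gives $\|\nabla\phi(s)\|_*=A'(t)+\epsilon\pi(s)$.
Conditions \eqref{descent} and \eqref{grad} then state that the two quantities
\begin{align}
r^3-A(t)+\epsilon\psi(s)&=(3-\kappa)a+3b+\epsilon\psi(s)+\calO(a^2+b^2),\label{one}\\
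A'(t)+\epsilon\pi(s)-\kappa r^2&=-2a-2\kappa b+\epsilon\pi(s)+\calO(a^2+b^2)\label{other}
\end{align}
are nonpositive. Observe also that $\psi$, $\pi$ and $\Psi$ are bounded and
Lipschitz continuous on $\{\|s\|\le3\}$, with absolute constants.

Suppose that $s$ is a step. Adding twice \eqref{one} to $3-\kappa$ times
\eqref{other}, we get
\begin{equation}\label{combined}
2(\kappa^2-3\kappa+3)\,b+\epsilon\Psi(s)\le\calO(a^2+b^2).
\end{equation}
The coefficient of $b$ is positive, and so $b=\calO(\epsilon+a^2+b^2)$. Then
\eqref{one} and \eqref{other} bound $a$ from above and from below in the same
way. Since $(a,b)$ tends to zero with $\epsilon$, we deduce that
$|a|+b=\calO(\epsilon)$ if $\epsilon_0$ is small enough. Now \eqref{combined}
gives $\Psi(s)\le\calO(\epsilon)$. By \eqref{project}, applied to $s/r$, the
vector $s$ is at distance $\calO(\epsilon)$ from $\Phi$. Hence
$\min_\Phi\Psi\le C\epsilon$ for $C$ large enough.

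Conversely, let $z\in\Phi$ satisfy $\Psi(z)\le-C\epsilon$, and take $s=(1+a)z$
with
\[
a=\frac{\epsilon}{3-\kappa}\Big(\tfrac14\Psi(z)-\psi(z)\Big)=\calO(\epsilon).
\]
Then $b=0$, and \eqref{one} and \eqref{other} are equal to
\[
\frac{\epsilon\Psi(z)}{4}+\calO(\epsilon^2)
\quad\mbox{and}\quad
\frac{\epsilon\Psi(z)}{2(3-\kappa)}+\calO(\epsilon^2).
\]
Both are negative for $C$ large enough, and $s$ is a step.
\end{proof}

\noindent
It remains to choose $\psi$ so that $\Psi$ is an arbitrary quadratic on $\Phi$.

\lthm{np}{Let $\theta\in(0,2/3)$ be a fixed rational number. For the $\ell_1$
and $\ell_\infty$ norms, it is NP-hard to decide whether a model with rational
data and $g\neq0$ admits a $\theta$-step.}

\begin{proof}
Given $Q$ and a rational $\beta>0$, it is NP-hard to distinguish between
\begin{equation}\label{gapproblem}
\min_{z\in\Phi}\pd{Qz,z}\le-\beta
\quad\mbox{and}\quad
\min_{z\in\Phi}\pd{Qz,z}\ge\beta .
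\end{equation}
For the cube, this follows from the hardness of the maximum cut problem
\cite{GareJohn79}. Indeed, for a graph with vertices $2,\ldots,n$ and edge set
$E$, the minimum of $j-\frac12-\frac14\sum_{\{i,l\}\in E}(z_i-z_l)^2$ is
$j-\frac12$ minus the size of a maximum cut. For the simplex, it follows from
the hardness of the clique problem and the Motzkin--Straus theorem
\cite{MotzStra65}, by which the maximum of $2\sum_{\{i,l\}\in E}z_iz_l$ is
$1-1/j$ for a graph with clique number $j$.

Fix a vertex $v_0$ of $\Phi$, and let
\[
\psi_0(s)=\tfrac12\pd{Qs,s}-2\pd{v_0,s}+(\pd{e,s}-1)\pd{c,s},
\qquad
c=2\pd{v_0,v_0}e-Qv_0-\frac{4}{3-\kappa}v_0 .
\]
For $z,v\in\Phi$, we have $\pd{-\nabla\psi_0(z),v}=\pd{2v_0-Qz,v}-\pd{c,z}$.
This is maximal at $v=v_0$, because
$\pd{2v_0,v_0-v}\ge2\ge\pd{Qz,v_0-v}$ for every other vertex $v$. The function
$\Psi_0$ associated with $\psi_0$ is therefore given on $\Phi$ by
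\[
\Psi_0(z)=\pd{Qz,z}-4\pd{v_0,z}
+(3-\kappa)\big(2\pd{v_0,v_0}-\pd{Qv_0,z}-\pd{c,z}\big)=\pd{Qz,z}.
\]
Choose an integer $N$, polynomially bounded in $n$, such that $\psi=\psi_0/N$
satisfies the assumptions of Lemma~\ref{perturb}. Choose also a positive
rational $\epsilon<\min[\epsilon_0,\,2-\kappa,\,\beta/(CN)]$ of polynomial
length. Then $g=-(2-\kappa)e+\epsilon\nabla\psi(0)$ is nonzero, and a
$\theta$-step exists in the first case of \eqref{gapproblem} but not in the
second.
\end{proof}

\noindent
Both hardness results are due to the norm. Grigoriev and Pasechnik
\cite{GrigPase05} showed that, for a polynomial $P$ of fixed degree in a fixed
number of quadratic polynomials $q_1(x),\ldots,q_j(x)$, one can decide in
polynomial time whether $P(q_1(x),\ldots,q_j(x))$ has a real zero, and compute
one in algebraic form. Euclidean $\theta$-steps are the $s$-components of the
solutions $(s,a,b,c)\in\R^{n+3}$ of
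\[
\|s\|_2^2=a^4,\qquad
\phi(s)+\tfrac16\sigma a^6+b^2=0,\qquad
\|g+Hs\|_2^2+c^2=\tfrac14\theta^2\sigma^2a^8 .
\]
The sum of the squared residuals of these equations has degree eight in six
quadratic polynomials. The Euclidean problem is thus solvable in polynomial time
for every rational $\theta>0$.

\section{Discussion}\label{disc-s}

We have found that the step conditions of \cite{GratToin21} for quadratic Taylor
expansions are compatible down to $\theta=2/3$ and $\omega=1/3$, and no further,
whatever the norm. For each fixed $\theta>2/3$ they can be enforced by
logarithmically many convex programs. In the $\ell_1$ and $\ell_\infty$ norms,
the difficulties of nonconvex quadratic programming appear exactly at the
threshold: that of finding KKT points at $\theta=2/3$, and that of global
optimization below it.

Several questions remain. With $\theta>2/3$ given in binary, our results place
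the step problem between CLS and PLS, without identifying its exact class. We do
not know whether the logarithm in \eqref{bound} can be removed, nor whether the
exponent of $3\theta-2$ can be improved. Finally, the constants of \al{RQRES}
were chosen to keep the proofs short, and its numerical performance has not been
studied.

\end{document}
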